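\documentclass[times,sort&compress,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,float,algorithm,algpseudocode,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bX}{\mathbf{X}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\br}{\mathbf{r}}
\newcommand{\ustar}{\mathbf{u}^*}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}_{d-1}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\inner}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\|#1\|}

\begin{document}

\begin{frontmatter}
\title{A Short Proof that Gradient-Based Projection Pursuit Recovers Imbalanced Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

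\begin{abstract}
Projection Pursuit can reveal a small cluster that leaves no trace in the covariance of the data.
Eppert, Mukherjee and Ghoshdastidar showed that gradient ascent on the index $\max\{0,x\}^2$ finds a planted cluster of probability $p$ in dimension $d$ from $\widetilde{\Theta}(d^2p^2)$ samples, provided that $p>d^{-1/2}$ is sufficiently small.
We give a short, self-contained proof of this theorem for the same algorithm.
It rests on an exact formula for the derivative of the expected index, which controls both the gradient steps and the selection of the output.
The gradient noise needs only a second moment bound.
The proof also removes the smallness assumption, allowing $p$ up to any constant below $1/2$.
\end{abstract}
\end{frontmatter}

\section{Introduction}
Projection Pursuit, which goes back to \citet{FT}, scores each one-dimensional view of a dataset with a projection index and searches for the view with the best score.
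When the data consist of two groups, a suitable index can find the direction separating them without access to labels.
\citet{RNV} derive limit laws for such estimators, based on skewness and kurtosis, in fixed dimension.
\citet{GG} study how the dimension of the search space affects the global minimizer of the empirical kurtosis.

In high dimensions one must also ask how many samples an efficient optimizer needs.
This is usually studied in the planted vector setting, where the data are Gaussian orthogonally to one unknown direction.
\citet{MW} analyze a spectral method in this setting, and \citet{RBG} analyze FastICA and stochastic gradient descent for even indices.

\citet{EMG} consider two clusters of probabilities $p$ and $1-p$ along the planted direction.
Their algorithm starts from normalized samples, an idea with roots in \cite{SWW,QSW}, and performs Riemannian gradient ascent on fresh mini-batches.
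Their main result \cite[Theorem~1]{EMG} is that it recovers the direction from $\widetilde{\Theta}(d^2p^2)$ samples.
The proof, which is the only one we know of, passes through eleven lemmas.

\subsection{Our Contributions}
We prove this theorem from three lemmas. The following steps become simpler.

First, we compute the derivative of the expected index exactly, using the zero bias transformation of \citet{GR}, and bound it by concavity.
In \cite{EMG} the expected gradient is estimated through a case analysis of truncated Gaussian integrals, and the expected index is estimated separately.
Both estimates leave errors that are absorbed by taking $p$ small.
Our formula replaces both and has no error term.

Second, we control the gradient noise by one variance computation and Markov's inequality.
This suffices because only one run has to succeed, and a run has $\cO(\log d)$ steps.
It replaces the sub-Gaussian and sub-exponential bounds for the gradient and the separate analysis of its norm.

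Third, we analyze the selection steps through the square root of the empirical index.
This function is sublinear and is Lipschitz in the Gaussian noise, so neither Bernstein's inequality nor a bound on the norm of a random matrix is needed.

Several ideas are borrowed.
From \cite{EMG} we keep the initialization estimate, the division into two phases, and the use of a net after conditioning on the cluster labels.
Our version of the net argument is the one in Milman's proof of Dvoretzky's theorem \cite{MS}.
Tracking the overlap with the signal through a drift and a noise term is standard \cite{BGJ}.
Imposing one condition on the norm of the noise and another on its signal component follows the noisy power method of \citet{HP}.

\subsection{Document Structure}
Sections~\ref{sec:setup} and~\ref{sec:alg} recall the model and the algorithm.
Section~\ref{sec:index} states the derivative formula, and Section~\ref{sec:thm} states the theorem.
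The proofs are in \ref{app:index} and \ref{app:thm}.

\section{Main Results}
We write $x_+=\max\{0,x\}$, $\norm{\cdot}$ for the Euclidean norm and $\Sph$ for the unit sphere of $\mathbb{R}^d$.
The variable $Z$ is standard normal, with distribution function $\Phi$.
Asymptotic notation refers to $d\to\infty$, and a tilde suppresses powers of $\log d$.

\subsection{Setup}
\label{sec:setup}
\begin{definition}[Planted Imbalanced Clusters \cite{EMG}]
\label{def:model}
Let $p\in(0,1/2)$, $q=1-p$ and $\mu=\sqrt{q/p}$.
Let $\nu=\mu$ with probability $p$ and $\nu=-1/\mu$ with probability $q$.
For an unknown $\ustar\in\Sph$, a sample is
\[
\bX=\nu\ustar+\mathbf{W},\qquad \mathbf{W}\sim\mathcal{N}(0,I_d-\ustar{\ustar}^\top)\ \text{independent of }\nu.
\]
\end{definition}
We call $\nu$ the \emph{label} of the sample. It satisfies $\E\nu=0$, $\E\nu^2=1$ and $|\nu|\le\mu$.
The \emph{overlap} of $\bu\in\Sph$ is $a=\inner{\bu,\ustar}$, and we always write $\sigma=\sqrt{1-a^2}$.
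Thus $\inner{\bX,\bu}=a\nu+\sigma Z$ with $Z$ independent of $\nu$.
Throughout, we fix $p_0\in(0,1/2)$, assume $p\le p_0$, and put $c=(1-2p_0)/3$.

\subsection{Gradient-Based Algorithm}
\label{sec:alg}
For a batch $B$ of $n$ samples, the empirical index and its Riemannian gradient are
\[
L_B(\bu)=\frac1n\sum_{\bX\in B}\inner{\bX,\bu}_+^2,
\qquad
\bg_B(\bu)=(I_d-\bu\bu^\top)\,\frac2n\sum_{\bX\in B}\inner{\bX,\bu}_+\bX .
\]
Algorithm~\ref{alg} is the algorithm of \cite{EMG} for this index, with its subroutine written inline.
It receives $n_{init}+2ns$ independent samples $\bX_1,\bX_2,\dots$.
Those after the first $n_{init}$ are cut into consecutive disjoint batches $B_{1,1},\dots,B_{1,s},B_{2,1},\dots,B_{2,s}$ of size $n$.
The selections reuse samples on which the candidates depend, and our proof allows for this.

\begin{algorithm}[H]
\caption{Two-Step Gradient Ascent \cite{EMG}}
\label{alg}
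\begin{algorithmic}[1]
\For{each run $j=1,\dots,n_{init}$}
  \State $\hat\bu_j\gets\bX_j/\norm{\bX_j}$
  \For{each phase $\ell=1,2$}
    \State $\bu_0\gets\hat\bu_j$
    \For{$i=1,\dots,s$}
      \State $\bar\bu\gets\bu_{i-1}+\eta_\ell\,\bg_{B_{\ell,i}}(\bu_{i-1})$ and $\bu_i\gets\bar\bu/\norm{\bar\bu}$
    \EndFor
    \State $\hat\bu_j\gets$ a maximizer of $L_{B_{\ell,1}}$ among $\bu_1,\dots,\bu_s$
  \EndFor
\EndFor
\State \Return a maximizer $\hat\bu$ of $L_{B_0}$ among $\hat\bu_1,\dots,\hat\bu_{n_{init}}$, where $B_0=\{\bX_1,\dots,\bX_n\}$
\end{algorithmic}
\end{algorithm}

\subsection{The Expected Projection Index}
\label{sec:index}
On the sphere, the expected index depends only on the overlap:
\[
\E L_B(\bu)=F(a):=\E(a\nu+\sigma Z)_+^2\le 1 .
\]

\begin{lemma}
\label{lem:index}
Let $U$ be uniform on $[-1/\mu,\mu]$. For $a\in[0,1)$ and $t=a/\sigma$,
\begin{equation}
\label{eq:formula}
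F'(a)=a\gamma(a),\qquad\text{where}\quad \gamma(a)=2\,\E\big[\Phi(tU)-\Phi(t\nu)\big],
\end{equation}
and
\begin{equation}
\label{eq:gamma}
c\min\{1,\mu a\}\le\gamma(a)\le2 .
\end{equation}
Moreover, $F'(a)\ge ca^2$ for all $a\in(-1,1)$.
\end{lemma}
We prove Lemma~\ref{lem:index} in \ref{app:index}.
We define $\gamma(1)$ by letting $t\to\infty$, which preserves \eqref{eq:gamma}.

\subsection{Application of Lemma~\ref{lem:index} to the Sample Complexity}
\label{sec:thm}
The bound \eqref{eq:gamma} explains the parameters of the theorem.
A normalized sample from the small cluster has overlap about $\mu/\sqrt d$, and from there on the growth rate $\gamma$ is at least of order $1/(\sqrt d\,p)$.
A learning rate of $\sqrt d\,p$ turns this into geometric growth of the overlap.
The gradient noise has order $\sqrt{d/n}$, which is below the growth rate once $n\gg d^2p^2$.

\begin{theorem}
\label{thm:main}
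Fix $\beta>0$, $p_0\in(0,1/2)$ and $\eta_2\in(0,1/2]$.
There is a constant $C$, depending only on $p_0$, with the following property.
Let $d^{-1/2}\le p\le p_0$ and
\[
\eta_1\ge\sqrt d\,p,\qquad s=\lceil C\log d\rceil,\qquad
n_{init}=\lceil p^{-1}\log d\rceil,\qquad n=\lceil d^2p^2\log^2d\rceil .
\]
Then Algorithm~\ref{alg} uses $\Theta(d^2p^2\log^3d)$ samples, and its output satisfies $\inner{\hat\bu,\ustar}\ge1-\beta$ with probability $1-\cO(1/\log d)$.
The implied constants depend only on $\beta$, $p_0$ and $\eta_2$.
\end{theorem}
We prove Theorem~\ref{thm:main} in \ref{app:thm}.

\begin{remark}
Theorem~1 of \cite{EMG} asserts recovery with probability $1-o(1)$ for sufficiently small $p>d^{-1/2}$ and for some choice of $\eta_1=\Omega(\sqrt d\,p)$, $\eta_2=\Theta(1)$, $s=\Theta(\log d)$, $n_{init}=\Omega(1/p)$ and $n=\widetilde\Theta(d^2p^2)$.
It is therefore contained in Theorem~\ref{thm:main}.
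Our statement also covers the values $p=0.3$, $\eta_1=\sqrt d\,p$ and $\eta_2=1/2$ used in the simulations of \cite{EMG}.
Since no parameter of the algorithm depends on $\beta$, the overlap of the output tends to $1$ in probability.
\end{remark}

\section{Conclusion}
The recovery guarantee of \cite{EMG} for Imbalanced Clusters follows from a one-dimensional identity, a variance bound and a net argument.
The identity also shows that, for every $p<1/2$, the expected index is strictly increasing in the overlap, so $\ustar$ is its only local maximizer on the sphere.
We have not revisited the Bernoulli-Rademacher result of \cite{EMG} or their low-degree lower bound, which is of order $d^{3/2}p$ up to logarithmic factors.

\appendix

\section{Proof of Lemma~\ref{lem:index}}
\label{app:index}
\begin{proof}
Since $p\mu=q/\mu=(\mu+1/\mu)^{-1}$, every continuously differentiable $f$ satisfies
\[
\E[\nu f(\nu)]=\frac{f(\mu)-f(-1/\mu)}{\mu+1/\mu}=\E f'(U).
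\]
This is the known fact that the zero bias transform \cite{GR} of a two-point law is uniform.
Let $Y=a\nu+\sigma Z$.
The choice $f(x)=\E(ax+\sigma Z)_+$, for which $f'(x)=a\Phi(tx)$, gives $\E[\nu Y_+]=a\,\E\Phi(tU)$.
Gaussian integration by parts gives $\E[ZY_+]=\sigma\,\Prob[Y>0]=\sigma\,\E\Phi(t\nu)$.
Substituting both into $F'(a)=2\,\E[Y_+(\nu-aZ/\sigma)]$ proves \eqref{eq:formula}, and $\gamma\le2$ follows.

The function $H(x)=\Phi(tx)-1/2$ is odd, and it is nonnegative and concave on $[0,\infty)$.
Its average over $[1/\mu,\mu]$ is therefore at least $H(\mu)/2$, and $H(\mu)\le\mu^2H(1/\mu)$. Hence
\[
\E H(U)=\frac{1}{\mu+1/\mu}\int_{1/\mu}^{\mu}H(x)\,dx\ge\frac{1-2p}{2}\,H(\mu),
\qquad
\E H(\nu)=pH(\mu)-qH(1/\mu)\le0 .
\]
Thus $\gamma(a)\ge(1-2p)\big(\Phi(t\mu)-1/2\big)$.
Now \eqref{eq:gamma} follows from $t\ge a$ and the bound $\Phi(x)-1/2\ge\min\{1,x\}/3$ for $x\ge0$, which holds by concavity because $\Phi(1)>5/6$.

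As $\mu\ge1$, we obtain $F'(a)\ge ca^2$ for $a\ge0$.
By the symmetry of $Z$ we have $F(a)+F(-a)=\E Y^2=1$, so $F'$ is even and the bound extends to $a<0$.
\end{proof}

\section{Proofs in Section~\ref{sec:thm}}
\label{app:thm}
Here the parameters are those of Theorem~\ref{thm:main}, and $d$ is sufficiently large. Put
\[
\epsilon=\frac{\min\{1,\beta\}}{20},\qquad a_0=\frac{\mu}{2\sqrt d}.
\]
From $d^{-1/2}\le p<1/2$ we get $1\le\mu^2\le\sqrt d$, $n\ge d\log^2d$ and $\min\{1,\mu a_0\}\ge1/(4\sqrt d\,p)$. So \eqref{eq:gamma} gives
\begin{equation}
\label{eq:rate}
\gamma(a)\ge\frac{c}{4\sqrt d\,p}\qquad\text{for all }a\in[a_0,1].
\end{equation}

\begin{lemma}[Gradient]
\label{lem:grad}
Fix $\bu\in\Sph$ with overlap $a\ge a_0$.
With probability $1-\cO(1/\log^2d)$, uniformly in $\bu$, a batch $B$ satisfies
\begin{equation}
\label{eq:grad}
\bg_B(\bu)=\gamma(a)\,(a\ustar-a^2\bu+\br),
\qquad\text{where}\quad \norm{\br}\le\epsilon\quad\text{and}\quad|\inner{\br,\ustar}|\le\epsilon a .
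\end{equation}
\end{lemma}
\begin{proof}
Let $P=I_d-\bu\bu^\top$.
The mean of $\bg_B(\bu)$ is the Riemannian gradient of $F(\inner{\bu,\ustar})$, namely $F'(a)P\ustar=\gamma(a)(a\ustar-a^2\bu)$. By continuity this includes $a=1$.
Let $\be=\bg_B(\bu)-\E\bg_B(\bu)$.
For $\bv\in\mathbb{R}^d$ and $\bw=P\bv$,
\[
\frac n4\,\E\inner{\be,\bv}^2
\le\E\big[\inner{\bX,\bu}^2\inner{\bX,\bw}^2\big]
=\norm{\bw}^2+(\E\nu^4-3)\,a^2\inner{\bw,\ustar}^2
\le\norm{\bv}^2+\mu^2a^2\inner{\bv,P\ustar}^2 .
\]
The equality holds because $\bw\perp\bu$ and because, in an orthonormal basis starting with $\ustar$, all mixed fourth moments of $\bX$ other than $\E\nu^4$ are those of a standard Gaussian vector.
The last step uses $\E\nu^4\le\mu^2\E\nu^2=\mu^2$.
Summing over an orthonormal basis and over the additional vector $\bv=\ustar/a$ gives
\[
\E\big[\norm{\be}^2+\inner{\be,\ustar}^2/a^2\big]\le\frac4n\,(d+\mu^2+a^{-2}+\mu^2)\le\frac{28d}{n},
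\]
since $a^{-2}\le4d$.
By Markov's inequality and \eqref{eq:rate}, the quantity in brackets exceeds $\epsilon^2\gamma(a)^2$ with probability $\cO(d^2p^2/n)=\cO(1/\log^2d)$.
Otherwise $\br=\be/\gamma(a)$ satisfies \eqref{eq:grad}.
\end{proof}

The next lemma uses two textbook facts.
For $\delta\in(0,1)$, the sphere $\Sph$ has a $\delta$-net of at most $(3/\delta)^d$ points \cite[Corollary~4.2.13]{V}.
An $n^{-1/2}$-Lipschitz function $S$ of a standard Gaussian vector satisfies $\Prob[|S-\E S|>x]\le2e^{-nx^2/2}$ for all $x>0$ \cite[Theorem~5.6]{BLM}.
Integrating this tail gives $\operatorname{Var}S\le4/n$, so $|\E S-(\E S^2)^{1/2}|\le2/\sqrt n$ if $S\ge0$.

\begin{lemma}[Selection]
\label{lem:select}
With probability $1-\cO(d^{-1/2})$, a batch $B$ satisfies, for all $\bu,\bv\in\Sph$ simultaneously,
\[
L_B(\bu)\ge L_B(\bv)\quad\Longrightarrow\quad\inner{\bu,\ustar}\ge\inner{\bv,\ustar}-\epsilon .
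\]
\end{lemma}
\begin{proof}
Let $S=\sqrt{L_B}$, $\bar S=\sqrt{\E L_B}$ and $\delta=c\epsilon^3/480$. Recall that $\bar S\le1$ on $\Sph$.
By Chebyshev's inequality, with probability at least $1-1/(\delta^2np)=1-\cO(d^{-1/2})$ the frequencies of the two labels in $B$ differ from $p$ and $q$ by at most $\delta p\le\delta q$.
Condition on such labels, and fix $\bu\in\Sph$.
The conditional mean of $S(\bu)^2$ then lies between $(1-\delta)\bar S(\bu)^2$ and $(1+\delta)\bar S(\bu)^2$, so its square root is within $\delta$ of $\bar S(\bu)$.
Also
\[
S(\bu)=\Big(\frac1n\sum_{k=1}^n(a\nu_k+\sigma Z_k)_+^2\Big)^{1/2}
\]
is $n^{-1/2}$-Lipschitz in $(Z_1,\dots,Z_n)$.
Hence $|S(\bu)-\bar S(\bu)|\le2\delta+2/\sqrt n\le3\delta$, except with probability $2e^{-n\delta^2/2}$.
As $n\ge d\log^2d$, this bound holds on a whole $\delta$-net, except with probability $2(3/\delta)^de^{-n\delta^2/2}\le e^{-d}$.

Let $\Delta=\max_{\Sph}|S-\bar S|$.
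Both $S$ and $\bar S$ are positively homogeneous on $\mathbb{R}^d$, and they are subadditive by $(x+y)_+\le x_++y_+$ and Minkowski's inequality.
Their Lipschitz constants are thus bounded by their maxima on $\Sph$, which are at most $1+\Delta$ and $1$.
Passing to the nearest point of the net gives $\Delta\le3\delta+(2+\Delta)\delta$, so $\Delta\le10\delta$.

Finally, suppose that $S(\bu)\ge S(\bv)$, where $\bu$ and $\bv$ have overlaps $a<b$. By Lemma~\ref{lem:index},
\[
\frac{c\,(b-a)^3}{12}\le\int_a^bcx^2\,dx\le F(b)-F(a)=\bar S(\bv)^2-\bar S(\bu)^2\le4\Delta\le\frac{c\,\epsilon^3}{12}.
\]
Hence $b-a\le\epsilon$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
The number of samples is $n_{init}+2ns=\Theta(d^2p^2\log^3d)$.
Except with probability $(1-p)^{n_{init}}\le1/d$, some run starts from a sample with label $\mu$. We follow only the first such run.
Its initial overlap is distributed as $\mu/(\mu^2+\chi^2_{d-1})^{1/2}$.
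By Chebyshev's inequality, $\chi^2_{d-1}\in[d/2,2d]$ with probability $1-\cO(1/d)$, and then this overlap lies in $[a_0,1/2]$.

Each of the $2s$ steps of the run starts at a point determined by the samples preceding its batch, so Lemma~\ref{lem:grad} applies conditionally on those samples.
By a union bound, with probability $1-\cO(1/\log d)$ the initialization is as above, every step of the run that starts at an overlap $a\ge a_0$ satisfies \eqref{eq:grad}, and the conclusion of Lemma~\ref{lem:select} holds for $B_{1,1}$, $B_{2,1}$ and $B_0$.
The rest of the argument is deterministic.

Consider a step with learning rate $\eta$ from a point $\bu$ with $a\ge a_0$, and put $\kappa=\eta\gamma(a)$. By \eqref{eq:grad},
\[
\bar\bu=\bu+\kappa\,(a\ustar-a^2\bu+\br).
\]
We have $\norm{\bar\bu}\ge1$ because the gradient is orthogonal to $\bu$, and $\norm{\bar\bu}\le1+\kappa(a+\epsilon)$ because $\norm{\ustar-a\bu}\le1$.
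Let $a'$ be the new overlap and $\sigma'=\sqrt{1-a'^2}$.
Taking components along and orthogonal to $\ustar$ gives
\begin{equation}
\label{eq:step}
a'\norm{\bar\bu}\ge a\big(1+\kappa(1-a^2-\epsilon)\big),
\qquad
\sigma'\le|1-\kappa a^2|\,\sigma+\kappa\epsilon .
\end{equation}

\medskip
\emph{First phase.}
Suppose $a_0\le a\le1/2$. Then $\kappa\ge c/4$ by \eqref{eq:rate}, and \eqref{eq:step} with $\epsilon\le1/20$ gives
\[
\frac{a'}{a}\ge\frac{1+0.7\kappa}{1+0.6\kappa}\ge\frac{40+7c}{40+6c}=:\rho>1 .
\]
Choose $C=1/\log\rho$, so that $\rho^sa_0\ge da_0>1$.
Then one of $\bu_1,\dots,\bu_s$ has overlap above $1/2$.
By Lemma~\ref{lem:select}, the selected iterate has overlap at least $1/2-\epsilon\ge1/3$.

\medskip
\emph{Second phase.}
Suppose $a\ge1/3$, which implies $a\ge a_0$ for large $d$.
Then $c\eta_2/3\le\kappa\le1$ by \eqref{eq:gamma}, and \eqref{eq:step} gives $a'>0$ and
\[
\sigma'-9\epsilon\le(1-\kappa/9)(\sigma-9\epsilon)\le(1-c\eta_2/27)\,(\sigma-9\epsilon)_+ .
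\]
In particular $\sigma'\le\max\{\sigma,9\epsilon\}\le\sqrt8/3$, so $a'\ge1/3$ and the estimate applies to the next step as well.
The last iterate therefore has $\sigma\le9\epsilon+(1-c\eta_2/27)^s\le10\epsilon$, and its overlap is at least $1-\sigma\ge1-10\epsilon$.
By Lemma~\ref{lem:select}, the selection within this run and the final selection among all runs each lose at most $\epsilon$.
Thus $\inner{\hat\bu,\ustar}\ge1-12\epsilon\ge1-\beta$.
\end{proof}

\end{document}
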